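\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\liml}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\app}[3]{\section*{Appendix #1}
\begin{center}{\small #3}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{#2}\setcounter{equation}{0}\setcounter{lem}{0}}

\begin{document}

\title[The Durbin-Watson statistic with arbitrary roots]{A necessary and sufficient condition for the asymptotic normality of the Durbin-Watson statistic with stable, unit or explosive roots}
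\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Durbin-Watson statistic of a first-order autoregression with parameter $\theta$, whose noise is a first-order autoregression with parameter $\rho$. Bercu and Pro\"ia proved its almost sure convergence and, under a fourth moment condition, its asymptotic normality, for fixed $|\theta|<1$ and $|\rho|<1$. We assume only a finite variance. We find the almost sure limit on the whole plane, apart from two half-lines where no constant limit exists. We then let the parameters vary with the sample size, one of them being allowed to reach or cross the unit circle, and we give an explicit condition which is necessary and sufficient for the central limit theorem. We also describe the fluctuations when neither parameter is stable, and we obtain a test for residual autocorrelation which is valid uniformly for $\theta$ in any bounded set.
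\end{abstract}

\maketitle

\section{INTRODUCTION}

The statistic of Durbin and Watson \cite{DW} is the classical tool for detecting serial correlation in a regression. It has long been known to be biased when the regressors include a lagged dependent variable \cite{NW}, \cite{Durbin}. The basic example is the model given, for $k\geq1$, by
\begin{equation}\label{AR}
X_k=\theta X_{k-1}+\veps_k,\qquad \veps_k=\rho\veps_{k-1}+V_k .
\end{equation}
For fixed $|\theta|<1$ and $|\rho|<1$, Bercu and Pro\"ia \cite{BP} proved that the Durbin-Watson statistic $\wh D_n$ converges almost surely to an explicit value $D^*$ and that, if $\dE[V_1^4]<\infty$,
\begin{equation}\label{BPCLT}
\sqrt n\,(\wh D_n-D^*)\liml\cN(0,4\sigma_\rho^2)
\end{equation}
with an explicit variance. They left the explosive case as an open question.

Their theorem has been extended to stable models of higher order \cite{P1}, \cite{P2} and to adaptive tracking \cite{BPV}, and it has been supplemented by moderate deviations \cite{BDP}. Near the unit circle, Nabeya and Perron \cite{NP} had studied the least squares estimator when both parameters are at distance $O(1/n)$ from it. The closest works to ours are those of Jiang, Yang and Yu, where the two parameters are both mildly explosive \cite{JYY1} or both mildly stationary \cite{JYY2}. In \cite{JYY2}, $1-|\theta_n|$ and $1-|\rho_n|$ have the same order $1/k_n$. Moderate deviations for $\wh D_n$ are proved there for sub-Gaussian noise, under conditions which force $k_n^5=o(n)$ or $k_n^{11}=o(n)$ according to the signs. Asymptotic normality is reported there for parameters approaching the circle from the same side, and Section 2.3 of that paper raises the question of different sides and different rates. Nearly unstable autoregressions of higher order with uncorrelated noise are treated in \cite{BaP}.

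Our aim is to find the exact range of validity of \eqref{BPCLT}, with no moment beyond the variance. The main result, Theorem \ref{T_MAIN}, applies to every bounded sequence $(\theta_n,\rho_n)\neq(0,0)$ with at least one coordinate in $]-1,1[$. Inside the square $[-1,1]^2$, it says that the standardized statistic converges to $\cN(0,1)$ if and only if
$$
n(1+\theta_n\rho_n)^2\sigma_\rho^2(\theta_n,\rho_n)\longrightarrow\infty .
$$
We also answer the question of \cite{BP} for all fixed explosive parameters.

Several tools are borrowed. We start from the decomposition of the least squares estimator in \cite{BP}. The separation of the two roots follows Lai and Wei \cite{LW} and Chan and Wei \cite{CW2}, and our coordinates in the stable regime are those of the normalized lattice filter \cite{GM}. Lemmas \ref{L_FILTER} and \ref{L_Q} adapt the first-order theory of \cite{And}, \cite{CW1}, \cite{GP}, \cite{Ph}, \cite{PM}. For fixed stable parameters, the removal of the fourth moment was to be expected from Anderson and Walker \cite{AW}.

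Sections 2 and 3 contain expansions for the estimators of $\theta$ and $\rho$. Section 4 contains the results on the Durbin-Watson statistic and the test, and Section 5 a brief conclusion. Appendices A, B and C give the proofs for Sections 2, 3 and 4.

\section{ON THE AUTOREGRESSIVE PARAMETER}

Throughout, the $V_k$ are independent and identically distributed, centered, with finite positive variance. By scale invariance we take this variance equal to $1$. The pair $(X_0,\veps_0)$ is arbitrary, independent of $(V_k)$, and does not depend on $n$. The sample $X_0,\dots,X_n$ follows \eqref{AR} with $(\theta,\rho)=(\theta_n,\rho_n)$, a \emph{bounded} sequence in $\dR^2$ whose index is usually omitted. A ratio with a vanishing denominator is set to $0$. We order the parameters by writing
$$
\{\lambda,\mu\}=\{\theta,\rho\},\qquad|\mu|\leq|\lambda|,
$$
and we denote by $\cC$ the cross $\{(\theta,\rho):|\mu|<1\}$. Let $\bar x=\max(-1,\min(x,1))$. On $\cC$, define
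\begin{equation}\label{DEFT}
\theta^*=\frac{\bar\theta+\bar\rho}{1+\bar\theta\bar\rho},\qquad
\sigma_\theta^2=\frac{(1-\bar\theta^2)(1-\bar\theta\bar\rho)(1-\bar\rho^2)}{(1+\bar\theta\bar\rho)^3},\qquad
\kappa_n=\frac1n\sum_{k=0}^{n-1}\max(1,|\lambda|)^k .
\end{equation}
The least squares estimator of $\theta$ is
$$
\wh\theta_n=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k-1}^2}.
$$
We speak of the \emph{stable regime} when $n(1-|\lambda|)\to\infty$. We speak of the \emph{mixed regime} when $n(1-|\mu|)\to\infty$ while $n(1-|\lambda|)$ is bounded above, so that $\lambda$ may be nearly unstable, mildly explosive or explosive.

\begin{thm}\label{T_TH1}
In the stable regime, there are random variables $Z_n\liml\cN(0,1)$ such that
\begin{equation}\label{TH1}
\wh\theta_n-\theta^*=\frac{\sigma_\theta}{\sqrt n}\big(Z_n+o_P(1)\big)+O_P\Big(\frac{|\theta\rho|}{n(1+\theta\rho)}\Big).
\end{equation}
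\end{thm}

For the other regime, set $Q_n=(n\kappa_n)^{-2}\sum_{k=0}^n(X_k-\mu X_{k-1})^2$, where $X_{-1}=0$.

\begin{thm}\label{T_TH2}
In the mixed regime, $Q_n$ and $1/Q_n$ are bounded in probability and, if $s$ is the sign of $\lambda$,
\begin{equation}\label{TH2}
\wh\theta_n-\lambda=-\frac{s+o_P(1)}{n\kappa_n^2(1+s\mu)Q_n}+O_P\Big(\frac1n\Big).
\end{equation}
\end{thm}

\begin{proof} See Appendix A. \end{proof}

\begin{rem}
The first term of \eqref{TH2} can exceed the order $1/n$ only when the roots approach opposite points of the unit circle. It is responsible for the threshold $n^{-1/3}$ in Remark \ref{R_EX}.
\end{rem}

\section{ON THE SERIAL CORRELATION PARAMETER}

The residuals are $e_0=X_0$ and $e_k=X_k-\wh\theta_nX_{k-1}$ for $1\leq k\leq n$. With $I_n=\sum_{k=1}^ne_ke_{k-1}$ and $J_n=\sum_{k=0}^ne_k^2$, let
$$
\wh\rho_n=\frac{I_n}{J_n-e_n^2},\qquad R_n=\frac{I_n}{J_n},\qquad F_n=\frac{e_0^2+e_n^2}{J_n}.
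$$
These are the least squares estimator of $\rho$, the residual autocorrelation and an end effect. On $\cC$, define
\begin{equation}\label{DEFR}
\rho^*=\bar\theta\bar\rho\,\theta^*,\qquad
\sigma_\rho^2=(\bar\theta\bar\rho)^2\sigma_\theta^2+(\theta^*)^2\big(1-(\bar\theta\bar\rho)^2\big).
\end{equation}
For $|\lambda|<1$, these are the quantities of \cite{BP}. For $|\lambda|\geq1$, they reduce to $\rho^*=\mu$ and $\sigma_\rho^2=1-\mu^2$. The variance $\sigma_\rho^2$ vanishes only at the origin.

\begin{thm}\label{T_R}
In both regimes, $F_n=O_P(1/n)$ and hence $\wh\rho_n=R_n+O_P(1/n)$. In the stable regime,
\begin{equation}\label{R1}
R_n=\wh\theta_n\wh b_n\big(1+O_P(1/n)\big),\qquad
\wh b_n=\theta\rho-\sqrt{\frac{1-\theta^2\rho^2}{n}}\big(Z_n'+o_P(1)\big),
\end{equation}
where $(Z_n,Z_n')$ converges in law to a standard Gaussian vector. In the mixed regime,
\begin{equation}\label{R2}
R_n=\mu+\sqrt{\frac{1-\mu^2}{n}}\big(Z_n''+o_P(1)\big)-(\wh\theta_n-\lambda)+O_P(1/n),
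\end{equation}
where $Z_n''\liml\cN(0,1)$.
\end{thm}

The Gaussian terms prevail in these expansions under the condition
\begin{equation}\label{C}
n(1-|\mu|)\longrightarrow\infty\qquad\text{and}\qquad
\Lambda_n=n\kappa_n^4(1+\bar\theta\bar\rho)^2\sigma_\rho^2\longrightarrow\infty .
\end{equation}

\begin{thm}\label{T_RCLT}
Under \eqref{C}, both $\sqrt n(\wh\rho_n-\rho^*)/\sigma_\rho$ and $\sqrt n(R_n-\rho^*)/\sigma_\rho$ converge in law to $\cN(0,1)$.
\end{thm}

\begin{proof} See Appendix B. \end{proof}

\section{ON THE DURBIN-WATSON STATISTIC}

The Durbin-Watson statistic is
\begin{equation}\label{DW}
\wh D_n=\frac{\sum_{k=1}^n(e_k-e_{k-1})^2}{\sum_{k=0}^ne_k^2}=2(1-R_n)-F_n,
\end{equation}
the last equality holding when $J_n>0$. It always lies in $[0,4]$. Let
$$
D^*=\begin{cases}
2(1-\rho^*)&\text{if }|\mu|<1,\\[1ex]
2\Big(1-\dfrac1\mu\Big)-\dfrac1{\lambda^2}\Big(1-\dfrac1{\mu^2}\Big)&\text{if }|\mu|\geq1\text{ and }\theta\neq-\rho .
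\end{cases}
$$
We begin with almost sure convergence. Below, $W$ and $W'$ are independent standard Brownian motions, and integrals without bounds are over $[0,1]$.

\begin{thm}\label{T_AS}
Let $(\theta,\rho)\in\dR^2$ be fixed. Unless $\theta=-\rho$ with $|\theta|\geq1$, we have
$$
\lim_{n\to\infty}\wh D_n=D^*\qquad\text{a.s.}
$$
If $\theta=-\rho=\pm1$, then $\wh D_n\liml4\int W^2/(\int W^2+\int W'^2)$. If $\theta=-\rho$ and $|\theta|>1$, then almost surely $\wh D_{2n}$ and $\wh D_{2n+1}$ converge to different limits.
\end{thm}

Our main result is the following.

\begin{thm}\label{T_MAIN}
Let $(\theta_n,\rho_n)$ be any bounded sequence in $\cC\setminus\{(0,0)\}$. Then
\begin{equation}\label{MAIN}
T_n=\frac{\sqrt n}{2\sigma_\rho}\big(\wh D_n-D^*\big)\liml\cN(0,1)
\end{equation}
if and only if condition \eqref{C} holds. In particular, \eqref{MAIN} holds at every fixed point of $\cC\setminus\{(0,0)\}$.
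\end{thm}

\begin{rem}\label{R_EX}
If $|\lambda|\leq1$, then $\kappa_n=1$ and $\Lambda_n\leq20\,n(1-|\mu|)$, so that \eqref{C} reduces to $\Lambda_n\to\infty$. Here are some instances, with $\beta_n\downarrow0$, $k_n\to\infty$, $\gamma_1,\gamma_2>0$ and $1\leq c_n=O(n)$.
$$
\begin{array}{ll|l}
\theta_n&\rho_n&\eqref{MAIN}\text{ holds if and only if}\\ \hline
1-\gamma_1/k_n&\pm(1-\gamma_2/k_n)&k_n=o(n)\\
1&1-\beta_n&n\beta_n\to\infty\\
1&-1+\beta_n&n\beta_n^3\to\infty\\
1+c_n/n&-1+\beta_n&n\beta_n\to\infty\text{ and }n\beta_n^3\theta_n^{4n}/c_n^4\to\infty\\
\beta_n&0&n\beta_n^2\to\infty\\
\beta_n&-\beta_n&n\beta_n^4\to\infty
\end{array}
$$
\end{rem}

We turn to the fluctuations outside the cross. Put
\begin{equation}\label{DEFV}
v_0=X_0,\qquad v_1=V_1+\rho(\veps_0-X_0),\qquad v_k=V_k\quad(k\geq2),
\end{equation}
and $\xi(x)=\sum_{k\geq0}x^{-k}v_k$ for $|x|>1$. We shall see that $\xi(x)\neq0$ a.s. Write $y=1/\lambda$, $u=1/\mu$ and, when $|\mu|>1$,
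$$
\varphi(z)=\sum_{j\geq0}\varphi_jz^j=\frac{\sqrt{1-u^2}\,(z-y)}{(1-yz)(1-uz)},\qquad
\Gamma_n=\sum_{j=0}^n\varphi_jv_{n-j}.
$$

\begin{thm}\label{T_OUT}
Let $(\theta,\rho)$ be fixed, with $|\mu|\geq1$ and $\theta\neq-\rho$.

\noindent{\rm(i)} If $|\lambda|>|\mu|=1$, then
$$n(\wh D_n-D^*)\liml\frac{\mu+(\mu-y^2)W_1^2}{\int W^2}.$$
{\rm(ii)} If $\lambda=\mu=\pm1$, then, with $B_t=\int_0^tW_s\,ds$ and $\wt W=W-(\int WB/\int B^2)B$,
$$n(\wh D_n-D^*)\liml\frac{\mu+(\mu-1)\wt W_1^2}{\int\wt W^2}.$$
{\rm(iii)} If $\lambda=\mu$ and $|\mu|>1$, then $n(\wh D_n-D^*)\to-2y(1-y)$ a.s.

\noindent{\rm(iv)} If $|\lambda|>|\mu|>1$, then
$$
\wh D_n-D^*=C_1\frac{\xi(\mu)}{\xi(\lambda)}\Big(\frac\mu\lambda\Big)^n+C_2\frac{\Gamma_n}{\xi(\mu)\mu^n}
+o\Big(\Big|\frac\mu\lambda\Big|^n+\frac1{|\mu|^n}\Big)\qquad\text{a.s.}
$$
with the nonzero constants
$$
C_1=-\frac{2(1-y)(1-y^2)(u-y)}{1-uy},\qquad C_2=\frac{2u(1-uy^2)(1-uy)\sqrt{1-u^2}}{u-y}.
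$$
\end{thm}

\begin{rem}
In {\rm(iv)}, a transition occurs on the curves $|\lambda|=\mu^2$. The first term dominates when $|\lambda|<\mu^2$, and the second one when $|\lambda|>\mu^2$. Cutting the sample at $n/2$ shows that $\Gamma_n$ is asymptotically independent of $(\xi(\lambda),\xi(\mu))$ and converges in law to $\sum_j\varphi_jV_{j+1}$.
\end{rem}

Finally, consider testing ``$\rho=0$''. The statistic $n(\wh D_n-2)^2/(4\wh\theta_n^{\,2})$ of \cite{BP} was designed for fixed $0<|\theta|<1$. By Theorems \ref{T_TH2} and \ref{T_MAIN}, its null limit is $\chi^2/\theta^2$ when $|\theta|>1$, where $\chi^2$ has one degree of freedom. Removing the end effect and truncating the denominator gives the following variant of Durbin's statistic \cite{Durbin},
$$
H_n=\frac{n(\wh D_n+F_n-2)^2}{4\min(\wh\theta_n^{\,2},1)}.
$$

\begin{thm}\label{T_TEST}
If $\rho=0$, then for every $c>0$,
$$
\lim_{n\to\infty}\ \sup_{|\theta|\leq c}\ \sup_{x\in\dR}\big|\dP(H_n\leq x)-\dP(\chi^2\leq x)\big|=0 .
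$$
For every fixed $(\theta,\rho)\in\dR^2$ such that $\theta\rho(\theta+\rho)\neq0$, we have $H_n\to\infty$ a.s.
\end{thm}

\begin{proof} See Appendix C. \end{proof}

\section{CONCLUSION}

The formulas of Bercu and Pro\"ia remain correct when one root leaves $]-1,1[$, provided that this root is replaced by its sign. Condition \eqref{C} tells exactly when the resulting normal approximation is valid. It can fail only near the origin, or when the smaller root approaches the unit circle. When both roots are explosive, the end effect persists in the limit and the usual relation $\wh D_n\approx2(1-R_n)$ is lost. We have not considered varying parameters outside the cross, nor laws of the iterated logarithm. It would also be natural to look for the analogue of \eqref{C} in the models of higher order of \cite{P1}, \cite{P2}.

\app{A}{1}{PROOFS OF THE RESULTS ON THE AUTOREGRESSIVE PARAMETER}

\subsection*{A.1. Preliminaries}
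We regard $X$, $e$ and the sequence $v$ of \eqref{DEFV} as vectors of the Euclidean space $\dR^{n+1}$, indexed by $0,\dots,n$. The lag operator is given by $(Lx)_0=0$ and $(Lx)_k=x_{k-1}$, so that $\ip{Lx}{Lx'}=\ip x{x'}-x_nx_n'$. We write $x^\perp$ for the component of $x$ orthogonal to $LX$, and
$$
a=\theta+\rho,\qquad b=\theta\rho,\qquad\alpha=1-|\lambda|,\qquad\beta=1-|\mu|,\qquad\delta=\wh\theta_n-\lambda .
$$
The model reads $(1-\lambda L)(1-\mu L)X=v$. Let
$$
Y=(1-\lambda L)X=(1-\mu L)^{-1}v,\qquad U=(1-\mu L)X=(1-\lambda L)^{-1}v,
$$
and $w=U-Y=(\lambda-\mu)LX$. Then $e=X^\perp=Y^\perp=Y-\delta LX$. If $\lambda\neq\mu$, it follows that
\begin{equation}\label{ETA}
e=Y-\eta w,\qquad\eta=\frac{\ip YU-\|Y\|^2}{\|w\|^2},\qquad\delta=(\lambda-\mu)\eta .
\end{equation}
Expanding $\ip{\mu LY+v}{\lambda LU+v}$ gives
\begin{equation}\label{YU}
(1-b)\ip YU=\|v\|^2+\mu\ip v{LY}+\lambda\ip v{LU}-bY_nU_n .
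\end{equation}

Moments are computed conditionally on $(X_0,\veps_0)$, which is harmless for $O_P$ and $o_P$ estimates. Thus $v=V+d$, where $V_0=0$ and $d$ is a bounded deterministic vector supported by $\{0,1\}$. For any adapted $x$, we have
\begin{equation}\label{MART}
\dE\big[\ip v{Lx}^2\big]\leq C\,\dE\big[\|x\|^2\big].
\end{equation}
Here and below, $C$ is a constant independent of $n$, which may change from line to line.

The substitution $X_k\mapsto(-1)^kX_k$ changes the signs of $\theta,\rho,\wh\theta_n,R_n$, multiplies $e_k$ and $V_k$ by $(-1)^k$, and preserves $J_n,F_n,Q_n$. All our estimates hold for the noise $((-1)^kV_k)$ as well as for $(V_k)$. This allows us to fix the sign of one root \emph{by symmetry}. They also hold along subsequences.

By a theorem of L\'evy \cite{Levy}, a convergent series of independent variables has no atom if the product of the largest atoms of its terms is zero. Hence $\xi(x)$ has no atom.

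\begin{lem}\label{L_FILTER}
Let $(f_j)_{j\geq0}$ depend on $n$, with $\sum_jf_j^2=1$. Assume that $\sum_{j\geq im}f_j^2\leq4^{-i}$ for all $i\geq0$, where $m=o(n)$ is a positive integer. Then $x=\sum_jf_jL^jv$ satisfies $\max_k\dE[x_k^2]=O(1)$ and
$$
\|x\|^2=n+o_P(n),\qquad\|Lx\|^2=n+o_P(n),\qquad n^{-1/2}\ip v{Lx}\liml\cN(0,1).
$$
\end{lem}

\begin{proof}
Let $T=\sum_jf_jL^j$. Since $\|Td\|=O(1)$, we may assume by \eqref{MART} that $d=0$. Then $\dE[x_k^2]\leq1$. The Cauchy-Schwarz inequality on blocks of length $m$ gives $\|T\|\leq\sum_j|f_j|\leq2\sqrt m$. The diagonal part of the quadratic form $\|TV\|^2$ is $\sum_{i=1}^nc_iV_i^2$, where $c_i=\sum_{j\leq n-i}f_j^2\leq1$ and $\sum_i(1-c_i)\leq2m$. It is therefore $n+o_P(n)$. The second moment of the off-diagonal part is at most
$$
2\|T^\top T\|_{HS}^2\leq2\|T\|^2\|T\|_{HS}^2\leq8m(n+1)=o(n^2),
$$
where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. This proves the assertions on the norms.

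Splitting each $V_k$ into a centered truncation and a remainder, we write $x_k$ as the sum of a term with bounded fourth moment and a term with arbitrarily small variance, uniformly in $k$ and $n$. So the $x_k^2$ are uniformly integrable, and $x^*=\max_k|x_k|=o_P(\sqrt n)$. The martingale $n^{-1/2}\sum_kx_{k-1}V_k$ has conditional variance $\|Lx\|^2/n\to1$. Its conditional Lindeberg sum at level $\epsilon$ is at most $n^{-1}\|Lx\|^2\ell(\epsilon\sqrt n/x^*)=o_P(1)$, where $\ell(c)=\dE[V_1^2\mathbf 1_{|V_1|>c}]$. These are the two hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}.
\end{proof}

\subsection*{A.2. Proof of Theorem \ref{T_TH1}}
Write $t=\theta^*$, $g=\sqrt{1-t^2}$ and $h=\sqrt{1-b^2}$. Then
\begin{equation}\label{GH}
a=t(1+b),\qquad g^2(1+b)^2=(1-\lambda^2)(1-\mu^2),\qquad\sigma_\theta=\frac{gh}{1+b}.
\end{equation}
The vectors $p=ghX$ and $q=h(LX-tX)$ satisfy, with $p_{-1}=q_{-1}=0$,
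$$
\begin{pmatrix}p_k\\q_k\end{pmatrix}=A\begin{pmatrix}p_{k-1}\\q_{k-1}\end{pmatrix}+Bv_k,\qquad
A=\begin{pmatrix}t&-bg\\g&bt\end{pmatrix},\qquad B=h\begin{pmatrix}g\\-t\end{pmatrix}.
$$
We have $AA^\top+BB^\top=\mathrm I$, so that $\|A\|\leq1$. The eigenvalues of $A$ are $\lambda$ and $\mu$. Hence $A$ is orthogonally similar to a triangular matrix whose off-diagonal entry has square
$$\|A\|_{HS}^2-\lambda^2-\mu^2=(1-\lambda^2)(1-\mu^2)\leq4\alpha\beta.$$
As $\alpha\leq\beta$, we get $\sum_{k\geq0}\|A^k\|\leq1/\alpha+2/\sqrt{\alpha\beta}\leq3/\alpha$. Since $\|A^k\|$ is nonincreasing, $\|A^m\|\leq1/2$ for $m=\lceil6/\alpha\rceil=o(n)$.

For a unit vector $c\in\dR^2$, the coefficients $f_j=c^\top A^jB$ satisfy $\sum_{j\geq l}f_j^2=\|c^\top A^l\|^2$, so Lemma \ref{L_FILTER} applies to them. By polarization and the Cram\'er-Wold device,
\begin{equation}\label{PQ}
\|Lp\|^2=n+o_P(n),\qquad\|Lq\|^2=n+o_P(n),\qquad\ip{Lp}{Lq}=o_P(n),
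\end{equation}
and $(Z_n,Z_n')=n^{-1/2}(\ip v{Lp},\ip v{Lq})$ converges to a standard Gaussian vector. Moreover, $p_n$, $p_{n-1}$ and $q_n$ are $O_P(1)$.

Let $S=\|LX\|^2$, $M=\ip v{LX}$ and $r=X_nX_{n-1}/S$. Taking the scalar product of $X=aLX-bL^2X+v$ with $LX$, as in \cite{BP}, and using \eqref{PQ}, we obtain
\begin{equation}\label{DEC}
(1+b)(\wh\theta_n-t)=\frac MS+br,\qquad\frac MS=\frac{gh}{\sqrt n}\big(Z_n+o_P(1)\big),\qquad
r=\frac{p_np_{n-1}}{\|Lp\|^2}=O_P\Big(\frac1n\Big).
\end{equation}
This proves \eqref{TH1}. \qed

\subsection*{A.3. Proof of Theorem \ref{T_TH2}}
By symmetry, assume that $\lambda>0$. Put $\kappa=\kappa_n$, $\lambda_+=\max(\lambda,1)$, $\nu=\max(\lambda-1,1/n)$ and $\omega=\beta+\nu$. Treating the cases $\lambda-1\leq1/n$ and $\lambda-1>1/n$ separately, we see that $n\kappa$ has the exact order $\lambda_+^n/\nu$, that $\dE[U_k^2]\leq C\lambda_+^{2k}/\nu$, and that $\kappa\geq\max(1,n\nu/4)$. Consequently,
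\begin{equation}\label{UB}
\dE[\|U\|^2]=O(n^2\kappa^2),\qquad U_n=O_P(n\kappa\sqrt\nu),\qquad
\frac\nu{\beta\kappa^2}\leq\frac4{n\beta}\to0,\qquad\frac\omega{\beta\kappa^2}=O(1).
\end{equation}

\begin{lem}\label{L_Q}
Every subsequence has a further subsequence along which $Q_n\liml Q$, with $0<Q<\infty$ a.s. If in addition $\lambda\to1$, then $\dP(1/Q>x)\geq e^{-Cx}$ for all large $x$.
\end{lem}

\begin{proof}
We may assume that $n(\lambda-1)\to\gamma\in\,]-\infty,\infty]$ and $\lambda\to\lambda_\infty\geq1$.

If $\gamma$ is finite, then $\kappa$ converges. Donsker's theorem and a summation by parts show that $U_{\lfloor nt\rfloor}/\sqrt n$ converges to the process $W_t+\gamma\int_0^te^{\gamma(t-s)}W_s\,ds$. So $Q$ is a positive multiple of the integral of its square, and $0<Q\leq C\sup_{[0,1]}W^2$. The tail bound follows from the classical estimate $\log\dP(\sup_{[0,1]}|W|<\epsilon)\sim-\pi^2/(8\epsilon^2)$ as $\epsilon\to0$.

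If $\gamma=\infty$, expanding $\|\lambda LU+v\|^2$ and using \eqref{MART} gives $(\lambda^2-1)\|U\|^2=\lambda^2U_n^2+O_P(n\kappa)$. As $(\lambda-1)n\kappa=\lambda^n-1\to\infty$, we get
$$
Q_n=\frac{\lambda^2}{(1+\lambda)^2}\Big(\sqrt{\lambda^2-1}\sum_{k=0}^n\lambda^{-k}v_k\Big)^2+o_P(1).
$$
If $\lambda_\infty=1$, the bracket converges to $\cN(0,1)$ by Lindeberg's theorem, and $\dP(1/Q>x)$ has order $x^{-1/2}$. If $\lambda_\infty>1$, it converges in law to a series of the same form as $\xi(\lambda_\infty)$, up to a positive factor, once we also assume that $\rho_n$ converges. This series has no atom.
\end{proof}

Lemma \ref{L_FILTER}, with $f_j=\sqrt{1-\mu^2}\mu^j$ and $m=\lceil1/\beta\rceil$, yields $\max_k\dE[Y_k^2]=O(1/\beta)$ and
\begin{equation}\label{YB}
\|Y\|^2=\frac{n(1+o_P(1))}{1-\mu^2},\qquad Z_n''=\sqrt{\frac{1-\mu^2}n}\ip v{LY}\liml\cN(0,1).
\end{equation}
Since $n/\beta=o(n^2)$, Lemma \ref{L_Q} shows that $\|w\|^2=(1+o_P(1))n^2\kappa^2Q_n$. We claim that
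\begin{equation}\label{CROSS}
(\lambda-\mu)\ip YU=O_P\big(n\kappa\sqrt{\omega/\beta}\big).
\end{equation}

On the one hand, \eqref{YU}, \eqref{MART} and \eqref{UB} give $(1-b)\ip YU=O_P(n\kappa\sqrt{\omega/\beta})$.

On the other hand, $\ip YU=\sum_{j=0}^n\mu^j\ip{L^jv}U$, and $\ip{L^jv}U$ is a quadratic form in $v$. Its matrix has Hilbert-Schmidt norm at most $\|(1-\lambda L)^{-1}\|_{HS}=O(n\kappa)$. Its diagonal is nonnegative, with sum $(n-j+1)\lambda^j\leq\sum_{i=j}^n\lambda_+^i=O(n\kappa)$. The first bound controls the off-diagonal part and the terms involving $d$ in $L^2$, and the second controls the diagonal part in $L^1$. Hence $\dE|\ip{L^jv}U|=O(n\kappa)$ uniformly in $j$, and $\beta\ip YU=O_P(n\kappa)$.

To get \eqref{CROSS}, it remains to check that $0<\lambda-\mu\leq C\max(\beta,|1-b|)$ for large $n$. We have $\lambda-\mu\geq\beta+\lambda-1\geq\omega/2$ for large $n$. If $\mu\leq1/2$, the maximum is at least $1/2$, and $\lambda-\mu$ is bounded. If $\mu>1/2$ and $\lambda-\mu\geq8\beta$, then $b-1=\mu(\lambda-\mu)-(1-\mu^2)\geq(\lambda-\mu)/4$. This proves the claim.

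From \eqref{ETA}, \eqref{YB} and \eqref{CROSS}, we deduce
\begin{equation}\label{DELTA}
\delta=-\frac{(\lambda-\mu)(1+o_P(1))}{n\kappa^2(1-\mu^2)Q_n}+O_P\Big(\frac{\sqrt{\omega/\beta}}{n\kappa}\Big),\qquad
\eta=O_P\Big(\frac1{n\kappa\sqrt{\beta\omega}}\Big),
\end{equation}
where the second estimate uses $\lambda-\mu\geq\omega/2$ and the last part of \eqref{UB}. Finally,
$$\frac{\lambda-\mu}{1-\mu^2}=\frac1{1+\mu}+O\Big(\frac\nu\beta\Big),$$
so that \eqref{TH2} follows from \eqref{DELTA} and \eqref{UB}. \qed

\app{B}{2}{PROOFS OF THE RESULTS ON THE SERIAL CORRELATION PARAMETER}

\subsection*{B.1. Proof of Theorem \ref{T_R} in the stable regime}
We keep the notation of A.2. Let
$$K=\|(L^2X)^\perp\|^2,\qquad\wh b_n=b-\ip v{(L^2X)^\perp}/K.$$
By \eqref{PQ}, $h(L^2X)^\perp=(Lq)^\perp=Lq-o_P(1)Lp$. Hence $h^2K=n+o_P(n)$, and $\wh b_n$ has the expansion stated in \eqref{R1}. Since $e=v^\perp-b(L^2X)^\perp$ and $Le=LX-\wh\theta_nL^2X$, we have the exact identity
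\begin{equation}\label{IN}
I_n=-\wh\theta_n\ip e{L^2X}=\wh\theta_n\wh b_nK .
\end{equation}
Next, $J_n=\|X\|^2-\wh\theta_n^{\,2}S$ and $K=\|L^2X\|^2-(\wh\theta_n-r)^2S$. Therefore
$$J_n-K=X_n^2+X_{n-1}^2-(2\wh\theta_n-r)X_nX_{n-1},$$
which by \eqref{DEC} becomes
$$
h^2(J_n-K)=p_n^2+q_n^2-\frac{2M/S-(1-b)r}{g^2(1+b)}\,p_np_{n-1}.
$$
The fraction is $O_P(\sqrt{\tau/n}+\tau/n)$, where
\begin{equation}\label{TAU}
\tau=\frac{1-b}{g^2(1+b)}=\frac{1-\lambda^2\mu^2}{(1-\lambda^2)(1-\mu^2)}\leq\frac1{1-\lambda^2}+\frac1{1-\mu^2}\leq\frac2\alpha=o(n).
\end{equation}
Thus $J_n/K=1+O_P(1/n)$, and \eqref{R1} follows from \eqref{IN}.

For the end effect, we write $he_n=gp_n-tq_n-(\wh\theta_n-t)p_{n-1}/g$. As $1+b\geq g(1+b)\geq\alpha$, \eqref{DEC} gives
$$(\wh\theta_n-t)/g=O_P\big((n\alpha)^{-1/2}+(n\alpha)^{-1}\big)=o_P(1).$$
So $he_n=O_P(1)$ and $F_n=O_P(1/n)$. \qed

\subsection*{B.2. Proof of Theorem \ref{T_R} in the mixed regime}
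We keep the notation of A.3. By \eqref{DELTA}, $\|\eta w\|^2=O_P(1/(\beta\omega))=o_P(n/\beta)$. In addition, $w_n=O_P(n\kappa\sqrt\nu)$, so that $\eta w_n=O_P(\beta^{-1/2})$. Hence \eqref{ETA} and \eqref{YB} give
$$
J_n=\frac{n(1+o_P(1))}{1-\mu^2},\qquad e_n=O_P(\beta^{-1/2}),\qquad F_n=O_P(1/n).
$$
We have $(1-\mu L)e=v-\delta LU$. Also $\ip Ue=J_n$, because $U-e$ is a multiple of $LX$. Taking the scalar product of the first relation with $Le$, we find
$$
I_n-\mu(J_n-e_n^2)=\ip v{LY}-\eta\ip v{Lw}-\delta J_n+\delta U_ne_n .
$$
By \eqref{MART}, \eqref{UB} and \eqref{DELTA}, $\eta\ip v{Lw}=O_P(1/\beta)$ and
$$
\delta U_ne_n=O_P\Big(\Big(\frac1{n\beta\kappa^2}+\frac{\sqrt{\omega/\beta}}{n\kappa}\Big)n\kappa\sqrt{\frac\nu\beta}\Big)
=O_P\Big(\frac1\beta\sqrt{\frac\nu{\beta\kappa^2}}+\frac{\sqrt{\omega\nu}}\beta\Big)=O_P\Big(\frac1\beta\Big).
$$
Dividing by $J_n$ yields \eqref{R2}. \qed

\subsection*{B.3. Proof of Theorem \ref{T_RCLT}}
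Under \eqref{C}, every subsequence has a further subsequence lying in one of the two regimes. So it is enough to treat each of them.

In the stable regime, $h\sigma_\theta=g(1-b)\leq2$. Multiplying the expansions of $\wh\theta_n$ and $\wh b_n$, we get
$$
R_n-\rho^*=\frac{b\sigma_\theta Z_n-thZ_n'+o_P(\sigma_\rho)}{\sqrt n}+O_P\Big(\frac1{n(1+b)}\Big).
$$
Here $\sigma_\rho^2=b^2\sigma_\theta^2+t^2h^2$, and the last term is $O_P(\Lambda_n^{-1/2}\sigma_\rho/\sqrt n)$. The result for $R_n$ follows.

In the mixed regime with $\lambda>0$, let $N_n=n\kappa^4(1+\mu)^2(1-\mu^2)$. Since $\kappa=1$ whenever $\lambda<1$, we have $1-\bar\lambda=O(1/(n\kappa^4))=o(\beta)$. Hence $1+\bar\lambda\mu\sim1+\mu$ and $1-\bar\lambda^2\mu^2\sim1-\mu^2$. Moreover,
$$
1-\theta^*=\frac{(1-\bar\lambda)(1-\mu)}{1+\bar\lambda\mu}\to0,\qquad
\rho^*-\mu=-\frac{\mu(1-\bar\lambda^2)}{1+\bar\lambda\mu},\qquad
\sigma_\theta^2=O\Big(\frac{1-\bar\lambda}{(1+\mu)^2}\Big).
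$$
It follows that
\begin{equation}\label{NN}
1+o(1)\leq\frac{\sigma_\rho^2}{1-\mu^2}\leq1+o(1)+\frac C{N_n},\qquad\Lambda_n=(1+o(1))N_n+O(1).
\end{equation}
Combining \eqref{TH2} and \eqref{R2}, we also obtain
\begin{equation}\label{KEY}
\sqrt{\frac n{1-\mu^2}}\,(R_n-\rho^*)=Z_n''+o_P(1)+\frac1{\sqrt{N_n}}\Big(\frac{1+o_P(1)}{Q_n}+O(1)\Big),
\end{equation}
where the term $O(1)$ is deterministic. Neither \eqref{NN} nor \eqref{KEY} requires $\Lambda_n\to\infty$. When this condition holds, $N_n\to\infty$ and the result for $R_n$ follows.

In both regimes, \eqref{C} implies $n\sigma_\rho^2\to\infty$. So terms of order $O_P(1/n)$ are negligible, which gives the result for $\wh\rho_n$. \qed

\app{C}{3}{PROOFS OF THE RESULTS ON THE DURBIN-WATSON STATISTIC}

Explosive roots are easier to handle in reversed time. To $x\in\dR^{n+1}$ we associate $x^\vee=(x_n,\dots,x_0,0,\dots)\in\ell^2$, and we identify a sequence with its generating function. For $|c|<1$, let $k_c=1/(1-cz)$, so that $\ip f{k_c}=f(c)$. The backward shift $\mathsf Sf=(f-f(0))/z$ is the adjoint of multiplication by $z$. Then \eqref{DW} reads
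\begin{equation}\label{PHI}
\wh D_n=\Phi(e^\vee)-\frac{X_0^2}{J_n},\qquad\Phi(f)=2-\frac{2\ip f{zf}+f(0)^2}{\|f\|^2}.
\end{equation}
The function $\Phi$ is smooth on $\ell^2\setminus\{0\}$ and invariant under scaling.

For fixed parameters, the strong law of large numbers gives $v_k=o(\sqrt k)$ and $\ip{L^iv}{L^jv}/n\to\mathbf 1_{i=j}$ a.s. In particular, for $|x|>1$,
\begin{equation}\label{EXPL}
\big((1-xL)^{-1}v\big)_k=x^k\xi(x)+o(\sqrt k)\qquad\text{a.s.}
\end{equation}

\subsection*{C.1. Proof of Theorem \ref{T_AS}}
The case $|\lambda|<1$ is Theorem 4.1 of \cite{BP}, which requires only a finite variance. The case $|\mu|>1$, $\theta\neq-\rho$, is contained in Theorem \ref{T_OUT} (iii) and (iv), whose proof in C.3 does not use the present theorem. We treat the other cases. All estimates are almost sure unless they carry the subscript $P$.

For $s=\pm1$ and any vector $x$, summing $x_j^2-x_{j-1}^2=(x_j-sx_{j-1})(x_j+sx_{j-1})$ gives
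\begin{equation}\label{SOB}
\max_kx_k^2\leq2\|x\|\,\|(1-sL)x\| .
\end{equation}
If $(1-sL)x=v$, then $2\|x\|\geq\|(1-s^lL^l)x\|\sim\sqrt{ln}$ for every $l\geq1$. Hence $\|x\|^2/n\to\infty$ and, by \eqref{SOB}, $\max_k|x_k|=o(\|x\|)$. Using this when $|\mu|=1$, and truncating the series $Y=\sum_j\mu^jL^jv$ when $|\mu|<1$, we get for all $|\mu|\leq1$
$$
\ip Y{LY}/\|Y\|^2\to\mu,\qquad\max_k|Y_k|=o(\|Y\|).
$$
Therefore $R_n\to\mu$ and $F_n\to0$, whence $\wh D_n\to D^*$, as soon as $\|e-Y\|=o(\|Y\|)$.

\smallskip
\emph{Case $|\mu|\leq1<|\lambda|$.} The norm of $Y$ grows at most polynomially. By \eqref{EXPL}, $\|w\|$ and $\sum_k|w_k|$ both have the exact order $|\lambda|^n$. Thus $\|e-Y\|=|\ip Yw|/\|w\|=O(\max_k|Y_k|)=o(\|Y\|)$.

\smallskip
\emph{Case $|\mu|<1=|\lambda|$.} By symmetry, let $\lambda=1$. As $\|Y\|$ has the exact order $\sqrt n=o(\|U\|)$, it suffices to prove that $\ip YU=o(\sqrt n\|U\|)$. Let $A_l=(1+L+\dots+L^{l-1})/l$. We have $\|(1-L^\top)U\|^2\leq\|v\|^2+U_n^2=o(\|U\|^2)$, so that for fixed $l$,
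$$\ip YU=\ip{A_lY}U+o(\sqrt n\|U\|).$$
Since $\|A_lY\|\leq\|A_lv\|/\beta\sim\sqrt{n/l}/\beta$ and $l$ is arbitrary, the result follows.

\smallskip
\emph{Case $\lambda=\mu=\pm1$.} By symmetry, let $\mu=1$. Summation by parts and \eqref{SOB} give
$$
\|Y\|^2=X_nY_n-\ip{LX}v\leq2\|Y\|\sqrt{\|X\|\|v\|}+\|X\|\|v\|,
$$
whence $\|Y\|^2\leq6\|X\|\|v\|$. As $\|v\|=o(\|Y\|)$, we get $\|Y\|=o(\|X\|)$ and $\|LX\|\sim\|X\|$. So $|\delta|\leq\|Y\|/\|LX\|\to0$ and $\|(1-L)e\|=\|v-\delta LY\|=O(\sqrt n)$. On the other hand, for every $l$,
$$
4\|e\|\geq\|(1-L^l)^2e\|=\|(1-\wh\theta_nL)(lA_l)^2v\|\sim\sqrt{2ln}.
$$
Thus $\|(1-L)e\|=o(\|e\|)$. With \eqref{SOB}, this gives $R_n\to1$ and $F_n\to0$.

\smallskip
\emph{Case $\lambda=-\mu=1$.} The sequences $U_k$ and $(-1)^kY_k$ are the partial sums of $v_j$ and $(-1)^jv_j$. By Donsker's theorem, $n^{-2}(\|U\|^2,\|Y\|^2)\liml(\int W^2,\int W'^2)$. By \eqref{YU}, $\ip YU=O_P(n)$. Setting $\pi_n=\|U\|^2/(\|U\|^2+\|Y\|^2)$, we deduce from \eqref{ETA} that $e=\pi_nY+(1-\pi_n)U+o_P(n)$ in norm. Hence $J_n=\pi_n\|Y\|^2+o_P(n^2)$ and $(1-L)e=2\pi_nY+o_P(n)$. It follows that $\wh D_n=4\pi_n+o_P(1)$.

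\smallskip
\emph{Case $\lambda=-\mu>1$.} Here $X=(U+Y)/2$. By \eqref{EXPL}, $X_k=\lambda^k\zeta_k+o(\sqrt k)$, where $\zeta_k$ is the sum of $\lambda^{-j}v_j$ over all $j\geq0$ with the parity of $k$. Given the initial values, $\zeta_0$ and $\zeta_1$ are independent and have no atom. In $\ell^2$,
$$
\frac{(LX)^\vee}{\lambda^{n-2}}=\frac{\lambda\zeta_{n-1}+\zeta_nz}{1-y^2z^2}+o(1),\qquad
\frac{Y^\vee}{Y_n}=\frac{1-yz}{1-y^2z^2}+o(1).
$$
The two main terms are not collinear, since $\zeta_0+\zeta_1\neq0$. The functions $1/(1-y^2z^2)$ and $z/(1-y^2z^2)$ are orthogonal and have the same norm. So, along each parity, $e^\vee/Y_n$ converges to a nonzero multiple of $(1-sz)/(1-y^2z^2)$, with $s=\lambda\zeta_{n-1}/\zeta_n$. The value of $\Phi$ at this function is
$$
\Psi(s)=2+\frac{2s(1+y^2)-(1-y^4)}{1+s^2}.
$$
The two limits of $\wh D_n$ are thus $\Psi(\lambda x)$ and $\Psi(\lambda/x)$, with $x=\zeta_1/\zeta_0$. Their difference is a rational function of $x$, which is not identically zero since $\Psi(0)\neq\Psi(\infty)$. As $\zeta_1/\zeta_0$ has no atom, the limits differ a.s. \qed

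\subsection*{C.2. Proof of Theorem \ref{T_MAIN}}
Under \eqref{C}, we know that $F_n=O_P(1/n)$ and $n\sigma_\rho^2\to\infty$. Sufficiency then follows from \eqref{DW} and Theorem \ref{T_RCLT}.

Conversely, suppose that $T_n\liml\cN(0,1)$ and that \eqref{C} fails. Along a subsequence, one of the following three cases occurs, and each leads to a contradiction.

\smallskip
\emph{Case 1: $n\beta$ is bounded.} We claim that, for large $n$,
\begin{equation}\label{EDGE}
(1-|\rho^*|)^2\leq C\beta\sigma_\rho^2 .
\end{equation}
Both sides depend only on $(\bar\theta,\bar\rho)$, so we may assume that $|\lambda|\leq1$ and use the notation $t,g,h$ of A.2. We have $\beta\to0$ and $|b|\to1$.

If $b>0$, then $|t|\geq|\mu|$. So $1-|\rho^*|\leq1-|\mu|^3\leq3\beta$ and $\sigma_\rho^2\geq t^2h^2\geq\beta/2$.

If $b<0$, then $\beta\leq1+b\leq2\beta$. So $1-|\rho^*|\leq(1-|b|)+(1-|t|)\leq2\beta+g^2$. Since $g^2+t^2=1$, we also have
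$$
\sigma_\rho^2=b^2g^2\frac{1-b}{1+b}+t^2h^2\geq\frac1C\Big(\frac{g^2}\beta+\beta\Big).
$$
This proves \eqref{EDGE}. Because $0\leq\wh D_n\leq4$, it implies that $T_n\geq-C$ when $\rho^*\geq0$, and that $T_n\leq C$ when $\rho^*<0$. This is incompatible with a Gaussian limit.

\smallskip
\emph{Case 2: the regime is stable and $\Lambda_n$ is bounded.} Here $\Lambda_n=nh^2a^2+ng^2h^2b^2$. As $nh^2\geq n\alpha\to\infty$, we have $a\to0$. Since $b\leq a^2/4$, \eqref{TAU} gives $ng^2h^2=n(1-b)^2/\tau\to\infty$, and so $b\to0$. Then $g$ and $h$ tend to $1$, and $\sqrt n\sigma_\rho$ is bounded by some constant $c>0$. We may also assume that $\sqrt n(a,b)\to(a_0,b_0)$. By \eqref{TH1} and \eqref{R1},
$$
n(R_n-\rho^*)\liml G=(a_0+Z)(b_0-Z')-a_0b_0,
$$
where $Z$ and $Z'$ are independent $\cN(0,1)$ variables. As $F_n\geq0$, the inequality $n(R_n-\rho^*)>cx$ implies $T_n<-x$ for $x>0$. Hence $\dP(G>cx)\leq e^{-x^2/2}$. But by requiring both $a_0+Z$ and $b_0-Z'$ to exceed $\sqrt{2cx}$, we see that $\dP(G>cx)\geq e^{-Cx}$ for large $x$, a contradiction.

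\smallskip
\emph{Case 3: the regime is mixed and $\Lambda_n$ is bounded.} By \eqref{NN}, $n\sigma_\rho^2\to\infty$. So $T_n'=\sqrt n(R_n-\rho^*)/\sigma_\rho=-T_n+o_P(1)$ converges to $\cN(0,1)$. By symmetry, we may now assume that $\lambda>0$. By \eqref{NN} again, $N_n$ and $N_n\sigma_\rho^2/(1-\mu^2)$ are bounded. Thus
$$(n\nu/4)^4\leq\kappa^4\leq\frac{N_n}{n\beta^3}=o(n^2),$$
which forces $\lambda\to1$. Multiplying \eqref{KEY} by $\sqrt{N_n}$, we obtain
$$
1/Q_n\leq C\big(1+|T_n'|+|Z_n''|\big)
$$
with probability tending to one. Both $T_n'$ and $Z_n''$ converge to $\cN(0,1)$. By a union bound, any limit in law $Q$ of a subsequence of $(Q_n)$ satisfies $\dP(1/Q>x)\leq e^{-x^2/C}$ for large $x$. This contradicts Lemma \ref{L_Q}. \qed

\subsection*{C.3. Proof of Theorem \ref{T_OUT}}
For $\mu=\pm1$, expanding $\|(1-\mu L)e\|^2$ shows that
\begin{equation}\label{UNIT}
J_n(\wh D_n-D^*)=\mu\|(1-\mu L)e\|^2+(\mu-1)e_n^2-e_0^2 .
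\end{equation}
The quantities $J_n$, $\|(1-\mu L)e\|^2$ and $e_n^2$ are invariant under the symmetry, so we compute them for $\mu=1$.

\smallskip
(i) By \eqref{EXPL}, $w^\vee/U_n-k_y$ is exponentially small in $\ell^2$. Moreover, $\ip{Y^\vee}{k_y}=Y_n/(1-y)+O_P(1)$ and $\|k_y\|^2=1/(1-y^2)$. Hence, in $\ell^2$,
$$
e^\vee=Y^\vee-(1+y)Y_nk_y+O_P(1),\qquad((1-L)e)^\vee=(1-\mathsf S)e^\vee=v^\vee-(1-y^2)Y_nk_y+O_P(1).
$$
As $\ip{v^\vee}{k_y}=O_P(1)$, we obtain
$$
J_n=\|Y\|^2+o_P(n^2),\quad e_n=-yY_n+O_P(1),\quad\|(1-L)e\|^2=n+(1-y^2)Y_n^2+o_P(n).
$$
The result follows from \eqref{UNIT} and Donsker's theorem.

\smallskip
(ii) By Donsker's theorem, $(n^{-1/2}Y_{\lfloor nt\rfloor},n^{-3/2}X_{\lfloor nt\rfloor})$ converges to $(W_t,B_t)$. Jointly with it, $n\delta$ converges to $\int WB/\int B^2$ and $n^{-1/2}e_{\lfloor nt\rfloor}$ converges to $\wt W_t$. Finally, $\|(1-L)e\|^2=\|v-\delta LY\|^2=n+o_P(n)$, and \eqref{UNIT} gives the result.

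\smallskip
From now on $|\mu|>1$, and all estimates are almost sure. Let $\cH$ be the plane of the functions $(c_0+c_1z)/((1-yz)(1-uz))$. It contains $k_y$, $k_u$ and $\varphi$, and it is stable under $\mathsf S$. Multiplication by $(z-y)/(1-yz)$ is an isometry of $\ell^2$, since this function has modulus one on the unit circle. Hence
$$
\|\varphi\|=1,\qquad\ip\varphi{z\varphi}=u,\qquad\varphi(0)=-y\sqrt{1-u^2},\qquad\ip\varphi{k_y}=0,
$$
and $\Phi(\varphi)=D^*$. Given $\psi\in\cH$ and a small $\epsilon$, the elements of $\cH$ orthogonal to $k_y-\epsilon\psi$ are the multiples of $\varphi^\epsilon=\varphi+sk_y$, where $s=\epsilon(1-y^2)\ip\varphi\psi+O(\epsilon^2)$. As $\ip{k_y}{z\varphi}=0$ and $\ip\varphi{zk_y}=-\varphi(0)/y$, we find
\begin{equation}\label{PERT}
\Phi(\varphi^\epsilon)=D^*-2(1-y)(1-y^2)\sqrt{1-u^2}\,\ip\varphi\psi\,\epsilon+O(\epsilon^2).
\end{equation}

\smallskip
(iii) Let $\xi=\xi(\lambda)$. From \eqref{EXPL} and $X_k=\sum_{j\leq k}\lambda^{k-j}Y_j$, we get $X_k=\lambda^k((k+1)\xi+\xi')+o(\sqrt k)$ for some finite random variable $\xi'$. Let $\psi=(jy^j)_{j\geq0}\in\cH$ and $\epsilon=\xi/(n\xi+\xi')\sim1/n$. Then
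$$
(LX)^\vee=\lambda^{n-1}(n\xi+\xi')(k_y-\epsilon\psi)+O(n),\qquad Y^\vee=\lambda^n\xi k_y+O(n).
$$
The component of $k_y$ orthogonal to $k_y-\epsilon\psi$ is $\epsilon$ times that of $\psi$. So it is a multiple of $\varphi^\epsilon$ whose norm has the exact order $1/n$. Hence $e^\vee$ is proportional to $\varphi^\epsilon+O(n^2|y|^n)$, and $J_n$ grows exponentially. Since $\ip\varphi\psi=y\varphi'(y)=y(1-y^2)^{-3/2}$, the result follows from \eqref{PHI} and \eqref{PERT}.

\smallskip
(iv) Solving $Y_{k-1}=u(Y_k-v_k)$ backwards gives
$$
Y^\vee=Y_nk_u-\Upsilon_n,\qquad\Upsilon_n=\frac{uz}{1-uz}\,v^\vee,\qquad\|\Upsilon_n\|=O(\sqrt n).
$$
The same argument applies to $U$. So $w^\vee/U_n=k_y-\epsilon k_u+O(\sqrt n|y|^n)$, where
$$\epsilon=Y_n/U_n\sim(\mu/\lambda)^n\xi(\mu)/\xi(\lambda).$$
Take $\psi=k_u$, and let $\Pi$ be the orthogonal projection onto the complement of $k_y$. Then $\Pi k_u=\varphi(u)\varphi$, with $\sqrt{1-u^2}\,\varphi(u)=(u-y)/(1-uy)\neq0$. Projecting $Y^\vee$ orthogonally to $w^\vee$, we obtain, for some scalars $c_n=1+O(\epsilon)$,
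$$
\frac{e^\vee}{c_n\varphi(u)Y_n}=\varphi^\epsilon-\frac{\Pi\Upsilon_n}{\varphi(u)Y_n}+O(\sqrt n|y|^n).
$$
Here we used that $|\epsilon u^n|=O(|y|^n)$. A Taylor expansion of $\Phi$, with \eqref{PHI} and \eqref{PERT}, yields
\begin{equation}\label{TAYLOR}
\wh D_n-D^*=C_1\epsilon-\frac{\ip{\Pi\nabla\Phi(\varphi)}{\Upsilon_n}}{\varphi(u)Y_n}+o(|\epsilon|+|u|^n).
\end{equation}
The gradient is $\nabla\Phi(\varphi)=2(2-D^*)\varphi-2\mathsf S\varphi-2(z\varphi+\varphi(0))$. It is orthogonal to $\varphi$ by scale invariance, so $\Pi\nabla\Phi(\varphi)$ is its component orthogonal to $\cH$. The function $(z-u)\varphi$ vanishes at $y$ and $u$, hence is orthogonal to $\cH$. Comparing the coefficients of $z^2$ in the numerators shows that $z\varphi+\varphi(0)-(1-uy^2)(z-u)\varphi$ belongs to $\cH$. Therefore
$$\Pi\nabla\Phi(\varphi)=-2(1-uy^2)(z-u)\varphi.$$
On the unit circle, the complex conjugate of $uz/(1-uz)$ is $u/(z-u)$. Thus $\ip{(z-u)\varphi}{\Upsilon_n}=u\ip\varphi{v^\vee}=u\Gamma_n$, and the middle term of \eqref{TAYLOR} equals $C_2\Gamma_n/Y_n$. Since $\Gamma_n=O(\sqrt n)$, \eqref{EXPL} allows us to replace $Y_n$ by $\mu^n\xi(\mu)$. \qed

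\subsection*{C.4. Proof of Theorem \ref{T_TEST}}
By \eqref{DW}, $H_n=nR_n^2/\min(\wh\theta_n^{\,2},1)$. Let $\rho=0$, so that $\lambda=\theta$ and $\mu=0$. It suffices to prove that $H_n\liml\chi^2$ along any bounded sequence $(\theta_n)$ lying in one of the two regimes.

In the stable regime, \eqref{TH1} shows that $\sqrt n(\wh\theta_n-\theta)/\sigma_\theta\liml\cN(0,1)$. Hence $\dP(\wh\theta_n=0)\to0$ and $\max(\wh\theta_n^{\,2},1)\to1$ in probability. Then \eqref{R1} gives $H_n=(Z_n')^2+o_P(1)$.

In the mixed regime, $\wh\theta_n-\theta=O_P(1/n)$ by \eqref{TH2}. So $\min(\wh\theta_n^{\,2},1)\to1$ in probability, and \eqref{R2} gives $H_n=(Z_n'')^2+o_P(1)$.

Finally, let $\theta\rho(\theta+\rho)\neq0$. Almost surely, $R_n$ converges to $\rho^*$ if $|\lambda|<1$ by \cite{BP}, to $\mu$ if $|\mu|\leq1\leq|\lambda|$ by C.1, and to $\ip\varphi{z\varphi}=1/\mu$ if $|\mu|>1$ by C.3. None of these limits is zero. By the first equality in \eqref{IN}, $R_n\neq0$ implies $\wh\theta_n\neq0$. Thus $H_n\geq nR_n^2\to\infty$ a.s. \qed

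\end{document}
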